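\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\large \bf Optimal goodness-of-fit testing for every Gaussian graphical model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract.} A Gaussian graphical model asserts that the precision matrix of a normal vector vanishes at the missing edges of a given graph. Goodness-of-fit testing, also called structure testing, is the problem of checking this assertion from a sample. Optimal tests have been available only for special graphs. We determine the sample complexity for every graph. If the graph has $p$ vertices and $m\ge1$ missing edges, then separating the model from the Gaussian distributions that are $\eps$-far from it in total variation, with error probability $\delta$, takes
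$$
\Theta\Big(p+\frac{\sqrt{m\log(1/\delta)}+\log(1/\delta)}{\eps^2}\Big)
$$
observations. No sparsity, decomposability or eigenvalue condition is assumed. The upper bound holds for every linear hypothesis on the precision matrix. It comes from a conditionally unbiased statistic whose null distribution is asymptotically chi-square whenever $p/n\to0$, where $n$ is the sample size. In that regime the test attains the exact asymptotic minimax power. The term $p$ is sharp as well: with at most $p-16\sqrt m$ observations, the worst-case power of a test never exceeds its size.

\section{Introduction}
Gaussian graphical models describe the conditional independences of a normal vector by a graph \cite{Dempster}, \cite{Lauritzen}. The graph often comes from domain knowledge or from earlier data, and it should be checked before it is used. Canonne, Diakonikolas, Kane and Stewart \cite[Question 1.1]{CDKS} asked for the sample complexity of testing properties of high-dimensional graphical models, and whether testing takes fewer samples than learning. One of their examples, studied for discrete Bayesian networks, is the property of having a given structure. We answer the question for this property in undirected Gaussian models.

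The classical tool is the deviance test \cite{Lauritzen}. Already for standard covariance hypotheses, its chi-square calibration needs $p^2/n\to0$, or $p^3/n^2\to0$ after the Bartlett correction \cite{He}. Minimax results are known in special cases. Cai and Ma \cite{CaiMa} showed that testing a completely specified covariance matrix takes order $p/\eps^2$ observations. Verzelen and Villers \cite{VV} obtained minimax rates for testing the neighbourhood of one vertex. Le, Zhong and Leng \cite{Le} studied a maximum-type statistic for sparse graphs. The closest work is that of Lin, Li, Tian and Huang \cite{Lin}. They construct valid tests for any graph by resampling given the sufficient statistic. They prove rate optimality when the graph is a clique fully joined to an independent set, and examine other graphs by simulation. For a general graph with edge set $E$, the benchmark is the cost of learning the model, which is of order $(p+|E|)/\eps^2$ \cite{DMRlearn}. We are not aware of an earlier determination of the cost of testing it.

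We prove three results, each valid for every graph with $m\ge 1$ missing edges. The first is the sample complexity displayed in the abstract, up to absolute constants. For a graph with half of all possible edges it is of order $p/\eps^2$, against $p^2/\eps^2$ for learning. The second is the exact asymptotic minimax power when $p/n\to0$. It equals the power of the chi-square test for an $m$-dimensional normal mean, although the number of nuisance parameters may be far larger than $n$. The third is that testing is impossible when $n\le p-16\sqrt m$, even against alternatives with a partial correlation close to one at a missing edge.

Our test conditions on the sufficient statistic of the model. For one missing edge the conditional density is a power of a determinant, and \cite{Koldanov}, \cite{Kalyagin} use it to derive the uniformly most powerful unbiased test. We need the same density with $m$ free entries. Integration by parts, as in \cite{Hudson} and in score matching \cite{Hyvarinen}, gives an unbiased estimate of the squared distance to the model. The difficulty is that the right metric for this distance depends on the unknown covariance matrix. We take the metric from one resampled covariance matrix. Such co-sufficient copies serve to calibrate tests in \cite{BJ}, \cite{Lin}. Here the copy supplies a metric which is accurate in operator norm and does not disturb unbiasedness. The impossibility result is related to the hardness results of \cite{SP}, \cite{KV}. Its proof uses low-rank positive semidefinite matrices supported on the graph, which also govern the existence of the maximum likelihood estimator \cite{Bernstein}.

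Section \ref{problem} fixes the notation. Section \ref{conditional} defines the statistic and computes its conditional mean. Section \ref{approx} approximates its distribution. Section \ref{lower} contains the lower bounds. Section \ref{optimal} combines these parts into the optimality theorems, and Section \ref{remarks} comments on them.

\section{Problem statement}\label{problem}
Let $x(1),\dots,x(n)$ be independent observations from $N(0,\Sigma)$ on $\R^p$, where $\Sigma$ is positive definite, and put $\Theta=\Sigma^{-1}$. An unknown mean costs at most one more observation, because it can be removed by centering. We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms, and $\preceq$ for the positive semidefinite order.

Let $\cL$ be a linear space of symmetric $p\times p$ matrices which contains a positive definite matrix. Let $\cM$ be its orthogonal complement among symmetric matrices for the inner product $\tr(AB)$, and assume $m=\dim\cM\ge1$. The null hypothesis is $\Theta\in\cL$. For a graph $G$ on $\{1,\dots,p\}$, the space $\cL_G$ consists of the matrices that vanish at the missing edges of $G$, and $m$ is the number of missing edges.

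We measure the distance to the hypothesis by
\begin{equation}\label{dist}
d(\Sigma)=\min_{K\in\cL}\|\Sigma^{1/2}(\Theta-K)\Sigma^{1/2}\|_F
=\max_{0\ne U\in\cM}\frac{\tr(\Theta U)}{\|\Theta^{1/2}U\Theta^{1/2}\|_F}.
\end{equation}
Both expressions equal the length of the projection of $I$ on $\Theta^{1/2}\cM\Theta^{1/2}$. If $\{i,j\}$ is a missing edge with partial correlation $\rho_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$, then the choice $U=\pm(e_ie_j^T+e_je_i^T)$ gives
\begin{equation}\label{partial}
d(\Sigma)^2\ge\frac{2\rho_{ij}^2}{1+\rho_{ij}^2}\ge\rho_{ij}^2 .
\end{equation}

The testing problem is
\begin{equation}\label{hyp}
H_0:\ d(\Sigma)=0\qquad\mbox{vs}\qquad H_1:\ d(\Sigma)\ge\eps .
\end{equation}
Tests may be randomized. Let $n^*(\cL,\eps,\delta)$ be the least $n$ for which some test has error probability at most $\delta$ at every point of $H_0$ and of $H_1$.

This problem is equivalent to testing in total variation. By \cite[Theorem 1.1]{DMRtv}, the total variation distance between $N(0,\Sigma)$ and $N(0,K^{-1})$ lies between $1/100$ and $3/2$ times $\min\{1,\|I-\Sigma^{1/2}K\Sigma^{1/2}\|_F\}$. The minimizer in (\ref{dist}) is positive definite when $d(\Sigma)<1$. Hence the total variation distance from $N(0,\Sigma)$ to the model lies between $1/100$ and $3/2$ times $\min\{1,d(\Sigma)\}$. The corresponding sample complexity therefore satisfies
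\begin{equation}\label{tv}
n^*(\cL,100\eps,\delta)\le n^*_{TV}(\cL,\eps,\delta)\le n^*(\cL,2\eps/3,\delta),\qquad \eps\le1/100 .
\end{equation}

\section{Conditional approach}\label{conditional}
Assume $n\ge p+6$ and put $\nu=(n-p-1)/2$. The matrix $S=n^{-1}\sum_k x(k)x(k)^T$ has a Wishart density, proportional to
$$
(\det A)^\nu\exp\{-n\tr(\Theta A)/2\},\qquad A\succ0 .
$$
Call the set of positive definite matrices in $S+\cM$ the {\em fibre} of $S$. For a graph it is obtained by varying the entries of $S$ at the missing edges. The fibre is convex. It is bounded, because $\tr(KA)$ is constant on it for a positive definite $K\in\cL$. Under $H_0$ the exponential factor is constant on the fibre too.

Draw $\tS$ from the density proportional to $(\det A)^\nu$ on the fibre, independently of $S$ given the fibre. Under $H_0$, the matrices $S$ and $\tS$ have the same distribution. Choose a basis $U_1,\dots,U_m$ of $\cM$, depending only on $\tS$, which is orthonormal for the inner product $\tr(\tS^{-1}U\tS^{-1}U')$. Our statistic is
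\begin{equation}\label{stat}
T=\sum_{k=1}^m\Big[\nu\big(\tr S^{-1}U_k\big)^2-\tr\big(S^{-1}U_kS^{-1}U_k\big)\Big].
\end{equation}
It does not depend on the choice of the basis. Define also
\begin{equation}\label{lambda}
\theta_k=\frac{n}{2\sqrt\nu}\tr(\Theta U_k),\qquad
\lambda=|\theta|^2=\frac{n^2}{4\nu}\max_{0\ne U\in\cM}\frac{(\tr\Theta U)^2}{\|\tS^{-1/2}U\tS^{-1/2}\|_F^2}.
\end{equation}
The last maximum is $d(\Sigma)^2$ computed in the metric of $\tS$.

\begin{teo}\label{unbiased}
For every $\Sigma$ one has $E(T\mid\tS)=\lambda$. This mean is zero under $H_0$ and positive otherwise.
\end{teo}

\noindent
{\bf Proof.} Use the coordinates $A(y)=\tS+\nu^{-1/2}\sum_k y_kU_k$, $y\in\R^m$, and write $S=A(Y)$. Put $h(y)=(\det A(y))^\nu$ if $A(y)\succ0$, and $h(y)=0$ otherwise. The matrix $\tS$ determines the fibre and is independent of $S$ given the fibre. So the conditional law of $Y$ given $\tS$ is
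\begin{equation}\label{mu}
\mu(dy)\propto h(y)e^{-\langle\theta,y\rangle}dy .
\end{equation}
One has $\partial_k\log h=\sqrt\nu\tr(A^{-1}U_k)$ and $\partial_k^2\log h=-\tr(A^{-1}U_kA^{-1}U_k)$. Therefore, at the point $Y$,
\begin{equation}\label{laplace}
T=|\nabla\log h|^2+\Delta\log h=\Delta h/h ,
\end{equation}
where $\Delta$ is the Laplacian. The determinant vanishes on the boundary of the fibre and $\nu>2$, so $h$ is a $C^2$ function with compact support. Two integrations by parts give $\int\Delta h\,e^{-\langle\theta,y\rangle}dy=|\theta|^2\int he^{-\langle\theta,y\rangle}dy$. \done

\section{Chi-square approximation for the conditional statistic}\label{approx}
Fix $t\ge1$ and put
$$
\zeta=\frac{\sqrt p+\sqrt{2t+6\log n}}{\sqrt n},\qquad\kappa=(1-\zeta)^{-2},\qquad
\cK_j=\{A:\ \kappa^{-j}\Sigma\preceq A\preceq\kappa^j\Sigma\}.
$$
In this section we assume $\zeta\le\zeta_0<1$, and $c,C$ denote positive constants that depend only on $\zeta_0$. Then $n\ge p+6$, $\,2\zeta\le\kappa-1\le C\zeta$, and $n/\kappa\le n(1-\zeta^2)\le2\nu\le n$.

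Consider the observable event
$$
\cE=\{\kappa^{-2}S\preceq\tS\preceq\kappa^2S\}.
$$
Our tests reject when $\cE$ fails, so we will not need the distribution of $\tS$ under $H_1$. Put $q=P(S\notin\cK_1\mid\tS)$, and call $\tS$ {\em regular} if $\tS\in\cK_3$ and $q\le n^{-3}$.

\begin{lem}\label{regular}
For every $\Sigma$ one has $Eq\le e^{-t}$ and $P(\cE,\ \tS\mbox{ is not regular})\le3e^{-t}$. Under $H_0$ one has $P(\cE^c)\le e^{-t}$. If $\tS$ is regular, then
\begin{equation}\label{lambdad}
\kappa^{-6}\,n\,d(\Sigma)^2/2\le\lambda\le\kappa^{7}\,n\,d(\Sigma)^2/2 .
\end{equation}
\end{lem}

\noindent
{\bf Proof.} With probability at least $1-2e^{-u^2/2}$, all singular values of an $n\times p$ standard Gaussian matrix are within $\sqrt p+u$ of $\sqrt n$ \cite[Theorem II.13]{DS}. Hence $Eq=P(S\notin\cK_1)\le2n^{-3}e^{-t}$, and Markov's inequality gives $P(q>n^{-3})\le2e^{-t}$. If $\cE$ holds and $S\in\cK_1$, then $\tS\in\cK_3$. This proves the first sentence. The event $\cE$ holds when $S,\tS\in\cK_1$, and under $H_0$ these matrices have the same law. This proves the second. For (\ref{lambdad}), compare (\ref{dist}) with (\ref{lambda}). \done

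Let $\chi^2_m(\lambda)$ denote a variable distributed as $|Z+\theta|^2$, where $Z\sim N(0,I_m)$ and $|\theta|^2=\lambda$. We use two published facts.

\begin{itemize}
\item[(F1)] Let $\mu_0\propto e^{-W_0}$ and $\mu_1\propto e^{-W_1}$ be probability measures on $\R^m$ with finite second moments and smooth potentials, where $\nabla^2W_0\preceq aI$ and $\nabla^2W_1\succeq bI\succ0$. Then the Brenier map from $\mu_0$ to $\mu_1$, which is the gradient of a convex function, is $\sqrt{a/b}$-Lipschitz \cite{Caffarelli}, \cite{CP}.
\item[(F2)] For a locally Lipschitz function $f$ and $t\ge1$, one has $\|f(Z)-Ef(Z)\|_{L^t}\le C\sqrt t\,\|\,|\nabla f(Z)|\,\|_{L^t}$ with an absolute constant $C$ \cite[Theorem 2.2]{Pisier}.
\end{itemize}

\begin{teo}\label{coupling}
Let $\Sigma$ be arbitrary and let $\tS$ be regular. Conditionally on $\tS$, the statistic $T$ can be coupled with $\chi^2_m(\lambda)$ so that
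\begin{equation}\label{couple}
|T+m-\chi^2_m(\lambda)|\le C\zeta\big(\sqrt{(m+\lambda)t}+t\big)
\end{equation}
with probability at least $1-e^{-t}-Cq$.
\end{teo}

\noindent
{\bf Proof.} Replace $x$ by $\Sigma^{-1/2}x$ and $\cL$ by $\Sigma^{1/2}\cL\Sigma^{1/2}$. Then $S$, $\tS$ and the $U_k$ are all transformed by $A\mapsto\Sigma^{-1/2}A\Sigma^{-1/2}$, while $T$, $\lambda$ and $q$ do not change. So assume $\Sigma=I$. Since $\tS\in\cK_3$,
\begin{equation}\label{frame}
\kappa^{-3}|y|\le\Big\|\sum_ky_kU_k\Big\|_F\le\kappa^3|y| .
\end{equation}
Let $B_j=\{y:A(y)\in\cK_j\}$. These sets are convex, and $\mu(B_1)=1-q$.

{\em Step 1: an auxiliary law.} Choose a smooth $\psi:\R\to\R$ which equals $-\log$ on $[\kappa^{-2},\kappa^2]$ and satisfies $\kappa^{-5}\le\psi''\le\kappa^5$ everywhere. Put
$$
W(y)=\nu\tr\psi(A(y))+\langle\theta,y\rangle,\qquad\mu^*(dy)\propto e^{-W(y)}dy,\qquad\Lambda=\kappa^{11}.
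$$
The function $A\mapsto\tr g(A)$ is convex for every convex $g$. Apply this to $\psi(u)-\kappa^{-5}u^2/2$ and to $\kappa^5u^2/2-\psi(u)$. Together with (\ref{frame}) it gives
$$
\Lambda^{-1}I\preceq\nabla^2W\preceq\Lambda I .
$$
Let $\tau$ be the Brenier map from $N(0,I_m)$ to $\mu^*$. Its inverse is the Brenier map in the other direction. By (F1) both are $\sqrt\Lambda$-Lipschitz. So almost everywhere the derivative $D\tau$ is symmetric, with eigenvalues in $[\Lambda^{-1/2},\Lambda^{1/2}]$. Also, $\mu^*$ inherits from the Gaussian law a Poincar\'e inequality with constant $\Lambda$.

{\em Step 2: $\mu^*$ is close to $\mu$.} By (\ref{mu}), the two densities are proportional on $B_2$. If $y\in B_1$ and $y'\notin B_2$, then $\|A(y)-A(y')\|\ge\kappa^{-1}-\kappa^{-2}$. By (\ref{frame}), $|y-y'|\ge2\kappa^{-5}\zeta\sqrt\nu\ge c$. Apply the Poincar\'e inequality to $g(y)=(1-\operatorname{dist}(y,B_1)/c)_+$:
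$$
\mu^*(B_1)\,\mu^*(B_2^c)\le\operatorname{Var}_{\mu^*}g\le C\mu^*(B_2\setminus B_1).
$$
Hence $\mu^*(B_2^c)\le C\mu(B_2\setminus B_1)/\mu(B_1)\le Cq$. The two laws agree conditionally on $B_2$. So we can couple $Y\sim\mu$ with $Z\sim N(0,I_m)$ in such a way that
\begin{equation}\label{agree}
P\{Y=\tau(Z)\in B_2\}\ge1-Cq .
\end{equation}
On this event, (\ref{laplace}) gives $T=|\theta-\nabla W|^2-\Delta W$ at the point $\tau(Z)$. Integration by parts under $\mu^*$ gives
\begin{equation}\label{parts}
E_{\mu^*}\nabla W=0,\qquad E_{\mu^*}\big(|\theta-\nabla W|^2-\Delta W\big)=\lambda .
\end{equation}

{\em Step 3: the gradient term.} Put $e(z)=z-\nabla W(\tau(z))$. By Step 1, the map $e$ is Lipschitz with constant $\Lambda^{3/2}-1\le C\zeta$. By (\ref{parts}), $Ee(Z)=0$. Consequently $|e(z)|\le C\zeta E|z-Z|\le C\zeta(|z|+\sqrt m)$.

{\em Step 4: the Laplacian term.} Let $N=\sum_kU_k^2$. By (\ref{frame}), $\tr N\le\kappa^6m$. The adjoint form of (\ref{frame}) is $\sum_k(\tr U_kM)^2\le\kappa^6\|M\|_F^2$ for every matrix $M$. So for a unit vector $v$,
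$$
v^TNv=\sum_{j=1}^p\sum_{k=1}^m(\tr U_kve_j^T)^2\le\kappa^6p .
$$
Therefore $\|N\|_F\le(\|N\|\tr N)^{1/2}\le\kappa^6\sqrt{mp}$.

On $B_2$ one has $\Delta W=\sum_k\tr(A^{-1}U_kA^{-1}U_k)$. The derivative of this sum with respect to $A$ in a direction $M$ is
$$
-2\tr\Big(A^{-1}MA^{-1}\sum_kU_kA^{-1}U_k\Big).
$$
Since $0\preceq\sum_kU_kA^{-1}U_k\preceq\kappa^2N$, its absolute value is at most $2\kappa^6\|M\|_F\|N\|_F$. Thus $\Delta W$ is Lipschitz on the convex set $B_2$, with constant $C\sqrt{mp/\nu}\le C\zeta\sqrt m$. Extend it from $B_2$ to a function $R:\R^m\to[0,\Lambda m]$ with the same Lipschitz constant. As $m\le n^2$ and $q\le n^{-3}$,
\begin{equation}\label{bias}
|E_{\mu^*}(\Delta W-R)|\le\Lambda m\,\mu^*(B_2^c)\le C/n\le C\zeta .
\end{equation}

{\em Step 5: the remainder.} On the event in (\ref{agree}) one has $T+m-|\theta-Z|^2=f(Z)$, where
$$
f(z)=2\langle\theta-z,e(z)\rangle+|e(z)|^2-R(\tau(z))+m .
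$$
By (\ref{parts}), $Ef(Z)=E_{\mu^*}(\Delta W-R)$, which is bounded in (\ref{bias}). By Steps 3 and 4, $|\nabla f(z)|\le C\zeta(|z|+\sqrt m+\sqrt\lambda)$ almost everywhere. Since $\|\,|Z|\,\|_{L^t}\le\sqrt m+C\sqrt t$, (F2) gives
$$
\|f(Z)\|_{L^t}\le C\zeta\big(\sqrt{(m+\lambda)t}+t\big).
$$
By Markov's inequality, $|f(Z)|\le3\|f(Z)\|_{L^t}$ with probability at least $1-e^{-t}$. Finally, $|\theta-Z|^2$ has the law of $\chi^2_m(\lambda)$. \done

\section{Lower bounds for arbitrary tests}\label{lower}
The first bound concerns alternatives near one point of the model. It uses the standard second moment method \cite{IS}, \cite{CaiMa}. Put $\Psi_m(s)=Ee^{su_1}$, where $u$ is uniform on the unit sphere of $\R^m$. Comparison of even moments gives $\Psi_m(s)\le e^{s^2/(2m)}$.

\begin{lem}\label{mixture}
Let $I\in\cL$, $0<r\le1/2$ and $a>3$. There is a prior on matrices $\Sigma$ with
$$
r^2\,\frac{1-r}{1+r}\le d(\Sigma)^2\le r^2
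$$
such that the likelihood ratio $\ell$ of the mixture of sample laws with respect to $N(0,I)^{\otimes n}$ satisfies
$$
E_I\ell^2\le e^{nr^2},\qquad
E_I\ell^2\le(1-3/a)^{-2}\exp\Big(\frac{a^2npr^4}{2m}\Big)\Psi_m\Big(\frac{nr^2}2\Big).
$$
\end{lem}

\noindent
{\bf Proof.} Let $U$ be uniform on the sphere $\|U\|_F=r$ in $\cM$. Let $\Gamma$ be a standard Gaussian element of the space of symmetric matrices, and let $\Gamma'$ be its projection on $\cM$. By Jensen's inequality, $E\|\Gamma'\|\le E\|\Gamma\|\le2\sqrt p$. The length and direction of $\Gamma'$ are independent, and $E\|\Gamma'\|_F\ge\sqrt{2m/\pi}$. So $E\|U\|\le3r\sqrt{p/m}$. Condition $U$ on the event $\|U\|\le ar\sqrt{p/m}$, whose probability is at least $1-3/a$, and put $\Sigma=I+U$.

The choice $K=I$ in (\ref{dist}) gives $d(\Sigma)\le r$. The eigenvalues $s_j$ of $U$ sum to zero, because $I\in\cL$. Hence
$$
\tr(-\Theta U)=\sum_j\frac{s_j^2}{1+s_j}\ge\frac{r^2}{1+r},\qquad
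\|\Theta^{1/2}U\Theta^{1/2}\|_F^2\le\frac1{1-r}\sum_j\frac{s_j^2}{1+s_j},
$$
and (\ref{dist}) gives the lower bound on $d(\Sigma)$.

Let $U'$ be an independent copy of $U$. Gaussian integration gives $E_I\ell^2=E\det(I-UU')^{-n/2}$. Since $\|UU'\|_F\le1/4$, the power series of the logarithm gives
$$
-\log\det(I-UU')\le\tr(UU')+\|UU'\|_F^2 .
$$
The right side is at most $2r^2$, which proves the first bound. For the second, use $\|UU'\|_F^2\le a^2r^4p/m$, and then remove the conditioning at the cost of the factor $(1-3/a)^{-2}$. \done

The second bound uses nearly singular distributions. We prepare it with a dimension count.

\begin{lem}\label{sketch}
Let $D\ge1$ be an integer and $s=4D$. Fix a set of at most $4D^2$ positions in a $w\times w$ matrix, with at most $D$ positions in each row and in each column. Let $\Omega$ be the space of real matrices supported on this set. Then for almost all $(A,B)\in\R^{s\times w}\times\R^{w\times s}$, the map $\omega\mapsto A\omega B$ is injective on $\Omega$.
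\end{lem}

\noindent
{\bf Proof.} All sets below are semialgebraic, and we use the usual rules for their dimensions \cite{BCR}. A matrix of rank $k$ is a rational function of the $k$ rows and $k$ columns that pass through a nonsingular $k\times k$ submatrix. So the matrices in $\Omega$ with rank $k$ and Frobenius norm one form a set of dimension less than $\min\{2kD,4D^2\}$.

Fix such a matrix and factor it as $\omega=\omega_1\omega_2$ through $\R^k$. The linear map $(A,B)\mapsto(A',B')=(A\omega_1,\omega_2B)$ is onto $\R^{s\times k}\times\R^{k\times s}$. The pairs with $\operatorname{rank}A'=a$ and $A'B'=0$ have codimension
$$
(s-a)(k-a)+as=sk-a(k-a).
$$
If $k\le2s$, this is at least $sk-k^2/4\ge2kD$. If $k>2s$, then $k-a\ge s$, and it is at least $s^2\ge4D^2$. Thus the triples $(\omega,A,B)$ with $\|\omega\|_F=1$ and $A\omega B=0$ form a set of dimension less than $2sw$. Its projection on the pairs $(A,B)$ has measure zero. \done

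\begin{teo}\label{impossible}
Let $G$ have $m\ge1$ missing edges, let $\cL=\cL_G$, and suppose $1\le n\le p-16\sqrt m$. Then for every $\eps<1$ and every test $\varphi$,
$$
\inf_{d(\Sigma)\ge\eps}E_\Sigma\varphi\le\sup_{d(\Sigma)=0}E_\Sigma\varphi .
$$
\end{teo}

\noindent
{\bf Proof.} We construct mixtures over $H_0$ and over $H_1$ which converge to the same limit in total variation.

{\em Step 1: the vertices.} Let $H$ be the graph of missing edges and $D=\lfloor\sqrt{2m}\rfloor$. Then $2m<(D+1)^2\le4D^2$. Call a vertex heavy if its degree in $H$ exceeds $D$. There are at most $D$ heavy vertices, so every heavy vertex has an $H$-neighbour which is not heavy. Hence there is a missing edge $\{i,j\}$ with $i$ not heavy. Let $Q$ consist of the vertices other than $j$ which are not heavy. Then $i\in Q$ and $|Q|\ge p-D-1$.

Let $\Omega$ be the space of $Q\times Q$ matrices, not necessarily symmetric, supported on the edges of $H$. By Lemma \ref{sketch} we can fix $A,B$ so that $\omega\mapsto A\omega B$ is injective on $\Omega$ and row $i$ of $B$ is nonzero.

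{\em Step 2: a matrix of low rank.} If at most $m$ linear equations have a positive semidefinite solution, then they have one whose rank $k$ satisfies $k(k+1)/2\le m$ \cite{Barvinok}, \cite{Pataki}. Apply this to the equations $K'_{kl}=-(BB^T)_{kl}$ for the edges $\{k,l\}$ of $H$ inside $Q$. They are feasible because the diagonal is free. We get $K'\succeq0$ of rank at most $D$.

The matrix $K=BB^T+K'$ vanishes on the edges of $H$, has $K_{ii}>0$, and has rank $r\le5D$. Write $K=V^0(V^0)^T$ with $V^0\in\R^{Q\times r}$. The column space of $V^0$ contains that of $B$. Choose $J\subset Q$ with $i\in J$ and $|J|=r$ so that the rows indexed by $J$ form an invertible matrix $V^0_J$. Put $J'=Q\setminus J$. Since $10D+1\le16\sqrt m$,
\begin{equation}\label{room}
|J'|\ge p-6D-1\ge n+4D .
\end{equation}

{\em Step 3: a smooth family of such matrices.} Consider matrices $V\in\R^{Q\times r}$ with $V_J=V_J^0$. Let $g(V)$ be the list of entries $(VV^T)_{kl}$, over the edges $\{k,l\}$ of $H$ that lie inside $Q$ and meet $J'$. If $g(V)=0$, then $VV^T$ vanishes on all edges of $H$ inside $Q$.

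Let $A_{J'}$ consist of the columns of $A$ indexed by $J'$. By (\ref{room}) there is $X^0\in\R^{n\times J'}$ of rank $n$ with $A_{J'}(X^0)^T=0$. We claim that the map
$$
V_{J'}\mapsto\big(g(V),\,X^0V_{J'}\big)
$$
has a surjective derivative at $V^0$. A linear relation among the components of this derivative has the form
$$
(\omega V^0)_{J'}=(X^0)^TY ,
$$
where $Y\in\R^{n\times r}$, and $\omega\in\Omega$ is symmetric and supported on edges that meet $J'$. Let $\omega'\in\Omega$ be $\omega$ with its rows in $J$ replaced by zero. Multiplying the relation by $A_{J'}$ gives $A\omega'V^0=0$. Hence $A\omega'B=0$, and so $\omega'=0$. By symmetry $\omega=0$. Then $Y=0$, because $X^0$ has rank $n$. This proves the claim.

By the implicit function theorem, the solutions of $g(V)=0$ near $V^0$ have an analytic parametrization $V(b)$, where $b$ runs over an open ball and $V(0)=V^0$. By the claim, the analytic map $(X,b)\mapsto(X,XV_{J'}(b))$ is a submersion at $(X^0,0)$. Its domain is connected, so it is a submersion almost everywhere. It therefore sends absolutely continuous laws to absolutely continuous laws. Let $b$ be uniform on the ball, let $V=V(b)$, and let $X_{J'}$ be an independent $n\times J'$ standard Gaussian matrix. We conclude that
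\begin{equation}\label{density}
\big(X_{J'},\,-X_{J'}V_{J'}(V_J^0)^{-1}\big)\quad\mbox{has a Lebesgue density on }\R^{n\times Q}.
\end{equation}

{\em Step 4: the two mixtures.} Let $v_i\ne0$ be row $i$ of $V^0$. Given $V$, $\sigma>0$ and $a\ge0$, define a Gaussian row vector $x$ as follows. The coordinates $x_k$, $k\notin J$, and those of a row vector $z\in\R^r$ are independent standard normal variables, and
$$
x_J=\big(-x_{J'}V_{J'}+\sigma z+\sigma a\,x_jv_i\big)(V_J^0)^{-1}.
$$
The density of $x$ is proportional to
$$
\exp\Big\{-\frac12\sum_{k\notin J}x_k^2-\frac12\big|\sigma^{-1}x_QV-a\,x_jv_i\big|^2\Big\}.
$$
For $a=0$ the precision matrix is a diagonal matrix plus the block $\sigma^{-2}VV^T$, so $H_0$ holds. For general $a$,
$$
\Theta_{ii}=|v_i|^2/\sigma^2,\qquad\Theta_{jj}=1+a^2|v_i|^2,\qquad\Theta_{ij}=-a|v_i|^2/\sigma .
$$
Thus $\rho_{ij}^2=a^2|v_i|^2/(1+a^2|v_i|^2)$, whatever $\sigma$ and $V$ are. By (\ref{partial}) we can fix $a_1$ so that $H_1$ holds for $a=a_1$.

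Let $P_{a,\sigma}$ be the law of $n$ observations, averaged over $V$. Condition on the $n$ copies of $z$ and on the data columns outside $Q$. These are independent of $(X_{J'},V)$. The columns in $Q$ then equal the random matrix in (\ref{density}), translated by $\sigma$ times a fixed matrix. Translation is continuous in $L^1$. By dominated convergence, $P_{a,\sigma}$ converges in total variation as $\sigma\to0$, and the limit does not depend on $a$. Hence the total variation distance between $P_{0,\sigma}$ and $P_{a_1,\sigma}$ tends to zero, which proves the theorem. \done

\section{Optimal goodness-of-fit tests}\label{optimal}
For a threshold $u$, let $\varphi_u$ be the test which rejects $H_0$ if $\cE$ fails or $T>u$. We first find the exact asymptotic power.

Fix $\alpha\in(0,1)$. Let $\beta(\cL,n,\eps)$ be the supremum of $\inf_{d(\Sigma)\ge\eps}E_\Sigma\varphi$ over all tests $\varphi$ of level $\alpha$. Let $\chi^2_{m,\alpha}$ be the upper $\alpha$-quantile of $\chi^2_m(0)$, and put $\pi_m(\lambda)=P\{\chi^2_m(\lambda)>\chi^2_{m,\alpha}\}$.

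\begin{teo}\label{sharp}
Consider any sequence of problems (\ref{hyp}) with $0<\eps\le1/4$ and $p/n\to0$. Uniformly over $H_0$, the Kolmogorov distance between the laws of $T+m$ and $\chi^2_m(0)$ tends to zero. Moreover,
$$
\beta(\cL,n,\eps)=\pi_m(n\eps^2/2)+o(1).
$$
The test $\varphi_u$ with $t=\log(n/p)$ and $u=\chi^2_{m,\alpha}-m$ has size $\alpha+o(1)$ and attains this power.
\end{teo}

\noindent
{\bf Proof.} With this choice of $t$ one has $t\to\infty$, $\zeta t\to0$ and $\kappa\to1$. So the right side of (\ref{couple}) is $o(\sqrt{m+\lambda})$. Every sequence of variables $(\chi^2_m(\lambda)-m-\lambda)/\sqrt{2m+4\lambda}$ has a subsequence with a continuous limit law, which is normal if $m+\lambda\to\infty$. Therefore Theorem \ref{coupling} gives
\begin{equation}\label{kolm}
\sup_v\big|P(T+m\le v\mid\tS)-P\{\chi^2_m(\lambda)\le v\}\big|\to0 ,
\end{equation}
uniformly over all $\Sigma$ and all regular $\tS$. By Lemma \ref{regular} this proves the assertions about $H_0$. Since $\pi_m$ is increasing, it also shows that the power of $\varphi_u$ on $H_1$ is at least $\pi_m(\kappa^{-6}n\eps^2/2)-o(1)$. Multiplying $\varphi_u$ by a factor $1-o(1)$ gives a test of level $\alpha$.

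It suffices to treat subsequences along which $m$ is constant or tends to infinity, and $n\eps^2/(2\sqrt{2m})\to b\in[0,\infty]$. If $b=\infty$, then both $\pi_m(n\eps^2/2)$ and the lower bound on the power tend to one, and we are done.

Let $b<\infty$. Whenever $\lambda/\sqrt{2m}\to b$, the law of $(\chi^2_m(\lambda)-m)/\sqrt{2m}$ converges to a continuous law $F_b$. This law is $N(b,1)$ if $m\to\infty$, and a rescaled noncentral chi-square law otherwise. Let $v_\alpha$ be the upper $\alpha$-quantile of $F_0$. Both $\pi_m(n\eps^2/2)$ and the lower bound on the power tend to $\pi_\infty=F_b((v_\alpha,\infty))$. It remains to prove $\limsup\beta\le\pi_\infty$.

The density $g=dF_b/dF_0$ is nondecreasing. If $m\to\infty$, then $\int g^2dF_0=e^{b^2}$. If $m$ is constant, then $g$ is the likelihood ratio of a Gaussian mean drawn uniformly from a sphere, and $\int g^2dF_0=\Psi_m(b\sqrt{2m})$.

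After a linear change of variables we may assume $I\in\cL$. Note that $\eps^2=O(\sqrt m/n)=O(p/n)\to0$. Apply Lemma \ref{mixture} with $r=\eps(1+2\eps)$ and $a=(n/p)^{1/4}$. Eventually $\eps\le d(\Sigma)\le r$ on the support of the prior. Also $a^2npr^4/m=O(a^2p/n)\to0$. Hence
$$
\limsup E_I\ell^2\le\int g^2dF_0 .
$$
By the Cauchy--Schwarz inequality, $E_I(\ell\,1_{\cE^c})\to0$. So Lemma \ref{regular} and (\ref{kolm}) show that $\xi=T/\sqrt{2m}$ converges in law to $F_b$ under the mixture. Under $\Sigma=I$ it converges to $F_0$.

We now match second moments, as in the proof of contiguity in \cite{Janson}. For bounded continuous $f$,
$$
\limsup E_I(\ell-f(\xi))^2\le\int g^2dF_0-2\int f\,dF_b+\int f^2dF_0=\int(g-f)^2dF_0 .
$$
Put $k=g(v_\alpha)$. Letting $f$ approach $g$ in $L^2(F_0)$ gives $E_I(\ell-k)_+\to\int(g-k)_+dF_0$. Every test $\varphi$ of level $\alpha$ satisfies
$$
\inf_{d(\Sigma)\ge\eps}E_\Sigma\varphi\le E_I(\ell\varphi)\le k\alpha+E_I(\ell-k)_+ .
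$$
The right side tends to $k\alpha+\int_{v>v_\alpha}(g-k)\,dF_0=\pi_\infty$. \done

We can now state and prove the main theorem.

\begin{teo}\label{main}
Let $0<\eps\le1/4$ and $0<\delta\le1/4$, and put
$$
n_0=\frac{\sqrt{m\log(1/\delta)}+\log(1/\delta)}{\eps^2}.
$$
For every $\gamma>0$ there is a constant $C_\gamma$ such that, for every space $\cL$,
$$
n^*(\cL,\eps,\delta)\le(1+\gamma)p+C_\gamma n_0 .
$$
There is an absolute constant $c>0$ such that, for every graph $G$ with $m\ge1$ missing edges,
$$
n^*(\cL_G,\eps,\delta)\ge\max\{\,p-16\sqrt m,\ c\,(p+n_0)\,\}.
$$
In particular $n^*(\cL_G,\eps,\delta)$ is of order $p+n_0$. The same holds for $n^*_{TV}(\cL_G,\eps,\delta)$ when $\eps\le1/400$.
\end{teo}

\noindent
{\bf Proof.} {\em Upper bound.} Take $\zeta_0=(1+(1+\gamma)^{-1/2})/2$, and let $C$ be the corresponding constant of Theorem \ref{coupling}. Put
$$
t=\log\frac{C+6}{\delta},\qquad u=(C+2)(\sqrt{mt}+t).
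$$
Let $n\ge(1+\gamma)p+C_\gamma n_0$. If $C_\gamma$ is large, then $(2t+6\log n)/n$ is small, and so $\zeta\le\zeta_0$. By \cite[Lemma 8.1]{Birge}, each of the events
$$
\chi^2_m(0)>m+2\sqrt{mt}+2t,\qquad\chi^2_m(\lambda)<m+\lambda-2\sqrt{(m+2\lambda)t}
$$
has probability at most $e^{-t}$.

Under $H_0$ one has $\lambda=0$. By Lemma \ref{regular} and Theorem \ref{coupling}, the test $\varphi_u$ rejects with probability at most $(C+6)e^{-t}=\delta$.

Under $H_1$, the same results show that outside an event of probability at most $\delta$, either $\cE$ fails, or $\tS$ is regular and
$$
T\ge\lambda-2\sqrt{(m+2\lambda)t}-C\big(\sqrt{(m+\lambda)t}+t\big)\ge\lambda/2-C'(\sqrt{mt}+t).
$$
Here $C'$ depends only on $\gamma$. By (\ref{lambdad}), $\lambda\ge\kappa^{-6}n\eps^2/2$. So the right side exceeds $u$ if $C_\gamma$ is large. In both cases $\varphi_u$ rejects. Rounding $n$ to an integer only changes $C_\gamma$.

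{\em Lower bound.} Suppose that a test $\varphi$ based on $n$ observations has both error probabilities at most $\delta$. Theorem \ref{impossible} gives $n>p-16\sqrt m$.

Since $I\in\cL_G$, we can apply Lemma \ref{mixture} with $r=2\eps$ and $a=30$. The prior is supported in $H_1$, so
$$
(1-\delta)^2\le(E_I\ell\varphi)^2\le\delta\,E_I\ell^2 .
$$
For $\delta\le1/4$ one has $\log(0.81(1-\delta)^2/\delta)\ge\frac13\log(1/\delta)$. The two bounds of the lemma, together with $\Psi_m(s)\le e^{s^2/(2m)}$, now give
\begin{equation}\label{two}
n\ge c_1\frac{\log(1/\delta)}{\eps^2},\qquad n(n+p)\ge c_1\frac{m\log(1/\delta)}{\eps^4}.
\end{equation}
Here and below the $c_i$ are absolute positive constants. If $16\sqrt m\le p/2$, then $n>p/2$. Otherwise $m>p^2/1024$, and (\ref{two}) gives $n(n+p)\ge c_2p^2$. In both cases $n\ge c_3p$. Substituting this in (\ref{two}) gives $n\ge c_4n_0$.

The statement about total variation follows from (\ref{tv}). \done

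For fixed $\delta$, Theorems \ref{sharp} and \ref{main} also give the leading constant when either term dominates. Let $z_\delta$ be the upper $\delta$-quantile of $N(0,1)$. For any sequence of graphs,
$$
n^*(\cL_G,\eps,\delta)\sim\left\{\begin{array}{ll}
p,&\mbox{if }\sqrt m/\eps^2=o(p),\\[1mm]
4z_\delta\sqrt{2m}/\eps^2,&\mbox{if }p=o(\sqrt m/\eps^2)\mbox{ and }m\to\infty .
\end{array}\right.
$$
The first line follows by letting $\gamma\to0$. For the second, take $\alpha=\delta$. The limiting power $P\{N(b,1)>z_\delta\}$ equals $1-\delta$ at $b=2z_\delta$, where $b=\lim n\eps^2/(2\sqrt{2m})$.

\section{Concluding remarks}\label{remarks}
Up to absolute constants, the cost of testing a Gaussian graphical model depends on the graph only through its numbers of vertices and missing edges. The optimal test uses linear algebra and one draw from a log-concave density on a bounded convex set, for which standard samplers are available \cite{LV}. A draw that is accurate to within $\eta$ in total variation changes each error probability by at most $\eta$.

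Two questions are left open. We have not found the leading constant when $p$ and $\sqrt m/\eps^2$ are comparable. We have also proved the lower bound of order $p$ only for graphs, although the test applies to all linear hypotheses, such as equalities between entries of the precision matrix.

\end{document}
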